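# Comparing Autoregressive Models: The Optimal Trade-off Between Queries and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties each hold an autoregressive model on strings of length $n$, accessible through its next-token probabilities. They want to estimate the total variation distance between the models. Exchanging samples takes few queries but $\Omega(n)$ bits, while norm sketches are short but read exponentially many probabilities. We determine the trade-off between these extremes. For any fixed accuracy, if $b\le n$ bits may be exchanged before the query logs are compared, the optimal number of queries is
$$\exp\Big(\Theta\big(\log^{3/2}n\,/\sqrt{\log(b+\log n)}\big)\Big).$$
Polynomially many queries therefore allow $n^{\gamma}$ bits for every $\gamma>0$, but never $n^{o(1)}$ bits, however many rounds are used. The case $b=0$ shows that autoregressive models have no polynomial-query sketch, embedding or locality-sensitive hash. The lower bound rests on an inequality between the Fisher information of a density and the oscillation of its prefix log-densities.

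## 1 Introduction

Comparing two generative models is a basic step in auditing a deployed language model or measuring the effect of quantization [1, 2]. The standard measure of difference is total variation distance. When one machine can query both models, it is easy to estimate: draw $x\sim P$ and average $\min\{1,Q(x)/P(x)\}$ [3].

The models are often not available together. They may belong to different parties, or one may wish to summarize each model once and compare the summaries later. Sending a sample costs $n$ symbols and requires the second model to be queried after the first. Alternatively, each model can be viewed as a vector with $|\Sigma|^n$ entries and compressed by a shared random projection [4]. The result is short, but computing it takes exponentially many queries.

We ask how many queries are needed under a given communication budget. Our protocols replace the unstructured projection by random weights that factor along a binary tree over the token positions. Each party can enumerate the strings to which its own model gives nonzero weight. We then prove that no protocol does better, up to the constant in the exponent.

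The paper establishes three results.

- **An interactive protocol (Theorem 3).** For every $L\ge3$, the distance can be estimated with $n^{O(L)}$ queries and $L\,n^{O(1/L^2)}\log^2 n$ bits.
- **A sketch (Theorem 4).** With no communication during querying, $\exp(O(\log^{3/2}n/\sqrt{\log\log n}))$ queries suffice.
- **A matching lower bound (Theorem 6).** It is unconditional and allows any number of rounds. It holds for binary alphabets, even if the task is only to distinguish close models from models with disjoint supports.

Theorem 7 combines these into the formula in the abstract.

**Organization of the paper:** Section 2 compares our bounds with earlier methods. Section 3 sets up the model and the tools. Section 4 gives the protocols and the lower bound, and Section 5 concludes.

## 2 Related Work

### 2.1 Protocols for comparing distributions

Price et al. [2] study total variation estimation for autoregressive models under several oracles, including the exact oracle used here. Their algorithms query both models, so communication plays no role.

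Indyk's $\ell_1$ sketch [4] and correlated sampling [5, 6, 7] need very little communication. The protocol of Braverman and Rao [8] transmits a sample using about $\mathrm{KL}(P\|Q)$ bits. Applied to whole strings, these methods can take exponentially many queries. Correlated sampling can instead be applied token by token [9]. Repairing its disagreements one at a time, as Barak et al. [10] do, takes polynomially many queries and $\tilde O(\sqrt n)$ bits when the KL divergence is bounded. We know of no better polynomial-query protocol.

**Table 1.** Costs for binary strings and fixed accuracy. The first three rows apply earlier methods to our problem.

| Method | Queries | Bits exchanged while querying |
|---|---|---|
| Sample and score [3] | $O(n)$ | $O(n)$ |
| Token-wise repair, bounded KL [10] | $\mathrm{poly}(n)$ | $\tilde O(\sqrt n)$ |
| $\ell_1$ sketch [4] | $O(2^n)$ | $0$ |
| Theorem 3, any fixed $\gamma\in(0,1)$ | $n^{O(1/\sqrt\gamma)}$ | $n^{\gamma}$ |
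| Theorem 4 | $\exp(O(\log^{3/2}n/\sqrt{\log\log n}))$ | $0$ |

Our construction borrows three ideas: shared Poisson processes [11], resampling along a tree [12], and a sinusoidal window of small Fisher information [13].

### 2.2 Lower bounds

Bun et al. [14] show that efficient correlated sampling from circuits would invert one-way functions. Their argument concerns distributions whose conditional probabilities are unavailable. We know of no earlier superlinear query lower bound for our problem.

The quantity $\log^{3/2}n$ is also the optimal error of approximately private continual counting, as shown by Bairaktari, Dahl and Larsen [15] (see also [16]). From [15] we take the idea of accumulating differences of maxima over the grandchildren in a tree, which appears in (7). The step that makes the bound multiplicative across scales (Theorem 5) and the reduction from protocols (Theorem 6) are developed here.

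## 3 Background

**Notations:** Logarithms are natural, and $c,C$ denote positive constants. For a distribution $P$ on $\Sigma^n$, we write $P(y)$ for the probability of the prefix $y$. Put
$$\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\},\qquad \mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}.$$
Recall that $\mathrm{TV}^2\le2(1-\mathrm{BC})$. For an interval $J\subseteq[n]$ and a string $x$ with $P(x)Q(x)>0$, let
$$\lambda_J(x)=\sum_{t\in J}\log\frac{Q(x_t\mid x_{<t})}{P(x_t\mid x_{<t})}.$$

### 3.1 Oracles and protocols

**Definition 1 (Next-token oracle).** A query is a string $y$ with $|y|<n$. The answer is the next-symbol distribution $P(\cdot\mid y)$ if $P(y)>0$, and $\bot$ otherwise.

**Definition 2 ($(b,T)$-protocol).** Alice has an oracle for $P$ and Bob has one for $Q$. They share unlimited randomness. Each makes at most $T$ queries, and they exchange at most $b$ bits in total, interleaved arbitrarily with the queries. A referee who has no oracle then sees the randomness and both query logs, and announces the answer. A *sketch* is a protocol with $b=0$.

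Allowing a referee only strengthens the lower bound. Our interactive protocol does not use one.

### 3.2 Likelihood ratios

For $p,q>0$ and $k\ge1$, the inequality $\sinh s\ge s$ for $s\ge0$ gives
$$\sqrt{pq}\,|\log(p/q)|^k\le k^k|p^{1/k}-q^{1/k}|^k.\tag{1}$$

**Lemma 1.** Partition $[n]$ into intervals $J$. Let $\mathrm{BC}_J(y)$ be the value of $\mathrm{BC}$ for the two conditional laws of $x_J$ given the preceding prefix $y$. Then
$$1-\mathrm{BC}(P,Q)=\sum_J\sum_y\sqrt{P(y)Q(y)}\,\big(1-\mathrm{BC}_J(y)\big),$$
and $\sum_x\sqrt{P(x)Q(x)}\sum_J\lambda_J(x)^2\le8$.

*Proof.* The term for $J$ is the decrease of $\sum_y\sqrt{P(y)Q(y)}$ when prefixes are extended across $J$, so the sum telescopes. For the second claim, sum out the symbols after $J$, which contributes a factor of at most one. By (1) with $k=2$, what remains for $J$ is at most eight times its term in the identity. ∎

### 3.3 Analytic tools

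**Theorem 1 (Gross [17]).** If $g$ is a standard Gaussian vector and $f(g),\nabla f(g)$ are square integrable, then
$$\mathbb E[f^2\log f^2]-\mathbb Ef^2\log\mathbb Ef^2\le2\,\mathbb E|\nabla f|^2.$$

**Theorem 2 (Doob and Ville, see [18]).** A martingale $U_1,\dots,U_N$ satisfies $\|\max_t|U_t|\|_2\le2\|U_N\|_2$. A nonnegative supermartingale with initial mean at most one exceeds $a>0$ at some time with probability at most $1/a$.

## 4 Analysis

We first construct the two protocols and then prove the lower bound. The two parts use separate notation.

### 4.1 Protocols

By padding, assume $n=2^D$. The dyadic intervals of $[n]$ form a binary tree. We write $d(J)$ for the depth of $J$, with the root at depth zero, and $J',J''$ for its left and right halves.

#### 4.1.1 Weighted lists

Fix $L\ge3$. Let $\psi(s)=\frac8{3L}\sin^4(\pi s/L)$ on $[0,L]$, and let $\psi=0$ elsewhere. This is a probability density with
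$$\psi\le1,\qquad \int\psi'=0,\qquad \eta:=\int\frac{(\psi')^2}{\psi}=\frac{16\pi^2}{3L^2}.$$
Put $\Gamma(\nu,u)=\frac\nu u\,\psi(\log\frac u\nu)$ and $\Gamma(0,u)=0$. Substituting $s=\log(u/\nu)$ gives
$$\int_0^\infty\Gamma(\nu,u)\,du=\nu,\qquad\int_0^\infty\Gamma(\nu,u)^2\,du\le\nu.\tag{2}$$

The following procedure returns a list of weighted entries. Each entry has a name, and the name determines a string on $J$.

**Definition 3 ($\mathrm{List}_P(J,y,\alpha)$).** Here $y$ is the prefix preceding $J$, and $\alpha$ is an address.

1. If $|J|=1$, query $y$. The candidates are the symbols $a$, with weights $P(a\mid y)$.
2. Otherwise, run $\mathrm{List}_P(J',y,(\alpha,\mathrm{left}))$. For each entry, with name $e'$ and string $z$, run $\mathrm{List}_P(J'',yz,(\alpha,\mathrm{right},e'))$. The candidates are the resulting pairs $(e',e'')$, weighted by the product of the two weights.
3. For each candidate $e$ of weight $\nu$, take the shared unit-rate Poisson process on $(0,\infty)$ indexed by $(\alpha,e)$. Its $k$th arrival $u$ gives an entry with name $(e,k)$, *mark* $u$, and weight $\Gamma(\nu,u)$. Return the entries of positive weight.

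Processes with different indices are independent.

A name at the root amounts to a string $x\in\Sigma^n$ and an arrival index for each dyadic $J$. It determines marks $u=(u_J)$ regardless of the model. Its weight $W^P=W_{[n]}$ is given by
$$\nu_{\{t\}}=P(x_t\mid x_{<t}),\qquad \nu_J=W_{J'}W_{J''},\qquad W_J=\Gamma(\nu_J,u_J).$$
Write $s_J=\log(u_J/\nu_J)$. The *cost* of a run is the number of calls plus the number of arrivals $u\le e^L\nu$ in Step 3. It bounds the number of queries, the list sizes and the arrival indices.

**Lemma 2.**

1. The expected cost of a call is $n^{O(L)}$. Its total weight $Z$ satisfies $\mathbb EZ=1$ and $\mathbb EZ^2\le2|J|$.
2. For measurable $F\ge0$, we have $\mathbb E\sum_{\text{root names}}F(x,u)=\sum_x\int F(x,u)\,du$.
3. If $P(x)>0$, then $W^P=P(x)K^P_x(u)$, where $K^P_x(u)=\prod_J\psi(s_J)/u_J$ is a probability density. Under it, the $s_J$ are independent with density $\psi$.

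*Proof.* By (2), Step 3 preserves expected total weight. The right calls use fresh processes, so induction gives $\mathbb EZ=1$. Step 3 therefore involves $e^L$ arrivals in expectation, and the expected number of calls is at most $(2+e^L)^D$.

By (2), Step 3 adds at most one to the variance, and the weights $w_i$ that it returns satisfy $\mathbb E\sum w_i^2\le1$. Let $v_k$ bound the variance for intervals of length $2^k$, uniformly over prefixes. Conditioning on the left list gives
$$v_{k+1}\le v_k+v_k\,\mathbb E\sum w_i^2+1\le2v_k+1.$$
Since $v_0\le1$, part 1 follows.

The marks of a fixed name come from distinct processes. The $k$th arrival has density $u^{k-1}e^{-u}/(k-1)!$, and these densities sum to one. This proves part 2.

For part 3, unroll the recursion for $W_J$, and change variables from the leaves upward using $du_J/u_J=ds_J$. ∎

Call $J$ *missing* for $(x,u)$ if $W_J=0$ when the weights are computed from $Q$. The next lemma shows that a typical entry of Alice's list has few missing intervals. Put $G=(1+\eta)^{D+1}$.

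**Lemma 3.**
$$\sum_x\min\{P(x),Q(x)\}\ \mathbb E_{u\sim K_x^P}\,\#\{\text{missing }J\}\le2(D+1)G.$$

*Proof.* Fix $x$ with $P(x)Q(x)>0$ and an interval $J$. Interpolate the log-weights at the leaves linearly from their values under $P$ to their values under $Q$. Let $K_\tau$, for $0\le\tau\le1$, be the resulting density of the marks $(u_I)_{I\subseteq J}$.

Put $\xi_I=-\psi'(s_I)/\psi(s_I)$. Then $\partial_\tau\log W_I=(1+\xi_I)\,\partial_\tau\log\nu_I$, so
$$\partial_\tau\log K_\tau=\sum_{t\in J}\lambda_{\{t\}}\Big(\prod_{I:\ t\in I\subseteq J}(1+\xi_I)-1\Big).$$
Under $K_\tau$, the $\xi_I$ are independent with mean zero and variance $\eta$. If two leaves lie in $k$ common intervals $I\subseteq J$, their brackets have covariance $(1+\eta)^k-1=\sum_{i<k}\eta(1+\eta)^i$. Hence
$$\mathbb E(\partial_\tau\log K_\tau)^2=F_J:=\sum_{I\subseteq J}\eta(1+\eta)^{d(I)-d(J)}\lambda_I^2.$$
The function $\sqrt{K_\tau(u)}$ is continuously differentiable in $\tau$, and its derivative has $L^2$ norm $\sqrt{F_J}/2$. Therefore
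$$\Pr[J\text{ is missing}]=\int_{K_1=0}K_0\le\big\|\sqrt{K_0}-\sqrt{K_1}\big\|_2^2\le F_J/4.$$
Finally, $\sum_JF_J\le G\sum_I\lambda_I^2$. Apply Lemma 1 to each of the $D+1$ levels. ∎

#### 4.1.2 The interactive protocol

Alice selects an entry and describes it by pointing into Bob's lists. She goes into detail only on missing intervals.

**Definition 4 (One trial).** Alice makes $\lceil2n/\varepsilon^2\rceil$ root calls with distinct addresses. She selects one of all the returned entries with probability proportional to its weight, and sends its root address. Starting at the root, an interval $J$ is transmitted as follows.

1. Alice sends a shared random hash of the name of her entry on $J$.
2. Bob runs $\mathrm{List}_Q$ with the same interval, prefix and address. He reports whether some entry has that hash. If so, he adopts that entry.
3. Otherwise, they transmit $J'$ and then $J''$, or the symbol itself if $J$ is a leaf. Alice then sends the arrival index for $J$.

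Once Bob knows $x$, Alice sends $\log P(x)$ to within $\varepsilon$. Bob computes $Q(x)$ and outputs the resulting approximation of $\min\{1,Q(x)/P(x)\}$.

At each call, Bob knows the prefix and address from the intervals already transmitted.

**Theorem 3.** For $L\ge3$ and $0<\varepsilon<1/2$, Bob can estimate $\mathrm{TV}(P,Q)$ to within $\varepsilon$ with probability at least $2/3$. Each party makes at most $T=n^{O(L)}\varepsilon^{-O(1)}$ queries, and the communication is
$$O\big(\varepsilon^{-3}\,G\,\log n\,\log(T|\Sigma|)\big)\text{ bits},\qquad G=n^{O(1/L^2)}.$$

*Proof.* Let $N_0=2(D+1)G/\varepsilon$. A trial stops with output zero in any of these cases: Alice's lists are empty, $P(x)<\varepsilon|\Sigma|^{-n}$, Bob meets a prefix of probability zero, or more than $N_0$ intervals are missing.

First suppose that hashing and arithmetic are exact. The output is then a function $\varphi(x,u)\in[0,1]$ of the selected entry. Let $\bar Z$ be the average total weight of Alice's root calls. Lemma 2 gives $\mathbb E|\bar Z-1|\le\varepsilon$ and
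$$\mathbb E[\bar Z\varphi]=\sum_xP(x)\int K_x^P(u)\varphi(x,u)\,du.$$
By Lemma 3 and Markov's inequality, this is within $2\varepsilon$ of $1-\mathrm{TV}(P,Q)$. So $\mathbb E\varphi$ is within $3\varepsilon$ of that value.

Every call that Bob is asked to start has the address of one of Alice's calls. Whether Alice makes a given call is independent of the processes used inside that call. The expected total cost of all of Bob's potential calls is therefore $n^{O(L)}/\varepsilon^2$.

Cap both parties' costs at $T_0=n^{O(L)}/\varepsilon^3$, and use hashes of length $O(\log(nT_0/\varepsilon))$. The cap, hash collisions and rounding change the expected output by $O(\varepsilon)$. A trial visits $O(N_0)$ intervals and spends $O(\log(T_0|\Sigma|))$ bits on each. Average $O(\varepsilon^{-2})$ independent trials and rescale $\varepsilon$. ∎

**Remark 1.** Taking $L=C/\sqrt\gamma$ gives the fourth row of Table 1.

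#### 4.1.3 The sketch

Without communication, Alice's typical entry may be absent from Bob's list. The lists still share some entries, and the referee can correct for their rarity.

For a name in both root lists, let $\Lambda_J=\log(\nu_J^Q/\nu_J^P)$. Define
$$B(\Lambda)=\int\sqrt{\psi(s)\psi(s-\Lambda)}\,ds.$$

**Definition 5 (Overlap estimator).** Each party makes the root call with the same address. A common name is *good* if $|\Lambda_J|\le L/4$ for all $J$ and $\prod_JB(\Lambda_J)\ge e^{-L}$. The referee computes
$$S=\sum_{\text{good names}}\frac{\min\{P(x),Q(x)\}}{\sqrt{P(x)Q(x)}}\cdot\frac{\sqrt{W^PW^Q}}{\prod_JB(\Lambda_J)}.$$

**Theorem 4.** Fix $\varepsilon>0$. For large $n$, there is a sketch that estimates $\mathrm{TV}(P,Q)$ to within $\varepsilon$ with probability at least $2/3$, using $\exp(O(\log^{3/2}n/\sqrt{\log\log n}))$ queries.

*Proof.* Take $L=C\sqrt{\log n/\log\log n}$, with $C$ so large that $e^{13\eta(D+1)}\le\log^{1/10}n$. We show that $\mathbb ES=1-\mathrm{TV}(P,Q)-o(1)$, uniformly in $P$ and $Q$.

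Fix $x$ with $P(x)Q(x)>0$. Consider the following random process, run from the leaves upward. Set
$$\Lambda_J=\lambda_J+\sum_{I\subsetneq J}Y_I.$$
If $|\Lambda_J|\le L/4$, draw $s_J$ with density $\sqrt{\psi(s)\psi(s-\Lambda_J)}/B(\Lambda_J)$ and put
$$Y_J=\log\frac{\psi(s_J-\Lambda_J)}{\psi(s_J)}.$$
Otherwise put $Y_J=0$. For a common name, $\log(W_J^Q/W_J^P)=\Lambda_J+Y_J$, so good names obey the same recursion. Lemma 2 and the substitution $du_J/u_J=ds_J$ give
$$\mathbb ES=\sum_x\min\{P(x),Q(x)\}\,\Pr[\text{the process for }x\text{ is good}].\tag{3}$$

Since $\|(\sqrt\psi)'\|_2^2=\eta/4$, we have $B(\Lambda)\ge1-\eta\Lambda^2/8$. For $|\Lambda|\le L/4$, this implies $B(\Lambda)\ge1/2$ and $-\log B(\Lambda)\le\eta\Lambda^2/4$.

The reflection $s\mapsto L+\Lambda_J-s$ shows that $Y_J$ is conditionally symmetric. By (1) with $k=4$ and $\|(\psi^{1/4})'\|_4=\pi/L$,
$$\mathbb E[Y_J^4\mid\Lambda_J]\le2(4\pi\Lambda_J/L)^4.$$
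If $Y$ is symmetric given $X$, expanding the fourth power gives $\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2$. Hence $m_J=\|\Lambda_J\|_4^2$ satisfies
$$m_J\le\lambda_J^2+13\eta\sum_{I\subsetneq J}m_I.$$
Put $V=\sum_J\eta(1+13\eta)^{d(J)}\lambda_J^2$ and $\lambda_*=\max_J|\lambda_J|$. Induction over the tree gives $\eta\sum_Jm_J\le V$, and then $m_J\le\lambda_*^2+13V$. By Markov's inequality,
$$\Pr[\text{not good}]\le\frac{256}{L^4}\sum_Jm_J^2+\frac V{4L}\le\frac{5(\lambda_*^2+13V)V}{L^2}+\frac V{4L}.\tag{4}$$

Lemma 1 gives $\sum_x\min\{P(x),Q(x)\}\,V(x)\le\log^{1/10}n$. Apply Theorem 2 to the prefix likelihood ratios under $P$ and under $Q$. It shows that the strings with $\lambda_*>2a$ have $\min\{P,Q\}$-mass at most $2e^{-a}$. Outside a set of mass $o(1)$, both $V$ and $\lambda_*^2$ are therefore at most $\log^{1/5}n$. There (4) is $o(1)$, and (3) gives the claimed expectation.

Finally, $S\le e^L(Z^P+Z^Q)/2$, so $\mathbb ES^2\le2ne^{2L}$. Average $O(ne^{2L}/\varepsilon^2)$ independent copies, and cap the queries at a large constant times the bound on their expectation. The total is $n^{O(L)}$. ∎

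**Remark 2.** Both parties run the same procedure. Any number of models can thus be sketched separately with a common seed and compared afterward.

### 4.2 Lower bound

A successful protocol makes both parties query a common long prefix. We study the density of the model parameters along that prefix. Little communication forces this density to have small Fisher information. Few queries force its prefix log-densities to stay close together. We first show that these two properties conflict.

#### 4.2.1 Fisher information and oscillation

**Definition 6 (Layered density).** An $N$-layer density $p$ is a probability density for $(\theta_t,\omega_t)_{t\le N}$. The reference measure is a product of Lebesgue measures for the $\theta_t\in\mathbb R$ and $\sigma$-finite measures for the $\omega_t$. Let $p_t$ be the marginal density of the first $t$ layers, and put $h_t=\log p_t$. Define
$$I(p)=4\int|\nabla_\theta\sqrt p|^2,\qquad V(p)=\frac1N\sum_t\mathbb E\theta_t^2,\qquad R(p)=\mathbb E\Big[\max_th_t-\frac1N\sum_th_t\Big].$$

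Derivatives are weak derivatives, and we consider only densities for which all three quantities are finite. Then $I(p)=\mathbb E|\nabla h_N|^2$. Differentiating under the integral shows that, for $i\le t$, the score $\partial_{\theta_i}h_t$ is the conditional expectation of $\partial_{\theta_i}h_N$ given the first $t$ layers. Also $\mathbb E[\theta_i\,\partial_{\theta_i}h_N]=-1$, so Cauchy–Schwarz gives
$$I(p)V(p)\ge N.\tag{5}$$

Split the layers into $m$ equal consecutive blocks. A *random child* $\rho$ is obtained by choosing a uniform block, drawing the earlier layers from $p$, and taking the conditional density of the chosen block. Let $M_i$ be the maximum of $h_t$ over block $i$, and put
$$\Delta=\mathbb E\Big[\max_iM_i-\frac1m\sum_iM_i\Big]\ge0.$$
Within a block, the child's log-densities differ from the $h_t$ by a common term. Together with the score identity, this gives
$$\mathbb EI(\rho)\le I(p)/m,\qquad\mathbb EV(\rho)=V(p),\qquad\mathbb ER(\rho)=R(p)-\Delta.\tag{6}$$

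The first lemma says that smoothing and splitting a density increase its oscillation only slightly.

**Lemma 4.** Let $p'$ be the density of $(\theta',\omega)$, where $(\theta,\omega)\sim p$ and $\theta'=\theta+\sqrt\tau g$ for an independent standard Gaussian $g$. If $p'=\pi_1p^{(1)}+\pi_2p^{(2)}$ is a mixture of two densities, then
$$\pi_1R(p^{(1)})+\pi_2R(p^{(2)})\le R(p)+\tau I(p)/2+2.$$

*Proof.* Let $\ell_t=\log p_t(\theta,\omega)-\log p_t'(\theta',\omega)$. This is the log-likelihood ratio, on the first $t$ layers, between the joint law of $((\theta',\omega),g)$ and the product of its two marginals. Hence $e^{-\ell_t}$ is a supermartingale, and Theorem 2 gives $\mathbb E\max_t(-\ell_t)\le1$.

By data processing, $\mathbb E\ell_t\le\mathbb E\ell_N$. Apply Theorem 1 to $g\mapsto\sqrt{p(\theta'-\sqrt\tau g,\omega)}$ and integrate over $(\theta',\omega)$. This gives $\mathbb E\ell_N\le\tau I(p)/2$. Thus $R(p')\le R(p)+1+\tau I(p)/2$.

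Now let $j$ be the random mixture label. Then
$$\log p_t^{(j)}=\log p_t'+\log\Pr[j\mid\text{first }t\text{ layers}]-\log\pi_j.$$
The last term does not depend on $t$. The middle term is nonpositive and has mean at least $-\log2$. Splitting therefore adds at most $\log2$. ∎

The second lemma shows that if the children are sensitive to small shifts, then oscillation accumulates across the blocks.

**Lemma 5.** For every $A>0$ there are $c,K_0>0$ with the following property. Let $m=4^K$ with $K\ge K_0$, and let $\tau=Am/I(p)$. For a random child $\rho$, put
$$\bar a(\theta,\omega)=\mathbb E_g\sqrt{\rho(\theta-\sqrt\tau g,\omega)}.$$
If $\mathbb E\int\bar a^2<1/2$, then $\Delta\ge cK^{3/2}$.

*Proof.* **A direction in each block.** Let $g_i$ be independent standard Gaussian vectors on the coordinates of block $i$. Write $\partial_i$ for the derivative along $g_i$. Put $s=\sqrt{2\tau}$, and let $e_i$ be the last layer of block $i$. Suppressing $\omega$, define
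$$f_i(\theta)=\operatorname{sign}\big(p_{e_i}(\theta)-p_{e_i}(\theta+sg_i)\big),$$
$$v_i(\theta)=\int_0^sf_i(\theta-ug_i)\,du,\qquad D_i(\theta)=f_i(\theta)-f_i(\theta-sg_i).$$
Then $|v_i|\le s$ and $|D_i|\le2$. Moreover,
$$\alpha_i:=\mathbb ED_i=\mathbb E_{g_i}\|p_{e_i}-p_{e_i}(\cdot+sg_i)\|_1\in[0,2].$$
Any two densities satisfy $\|\rho-\rho'\|_1\ge2(1-\int\sqrt{\rho\rho'})$. Also $\int\bar a^2=\mathbb E_g\int\sqrt{\rho\,\rho(\cdot+sg)}$. The hypothesis therefore gives $\frac1m\sum_i\alpha_i\ge1$.

If $F$ and $\partial_iF$ are integrable, then
$$\int D_iF=\int f_i\,\big(F-F(\cdot+sg_i)\big)=-\int v_i\,\partial_iF.$$
Put $Y_i=D_i+v_i\,\partial_ih_N$. Taking $F=p\varphi$, for bounded $\varphi$ with $\mathbb E|\partial_i\varphi|<\infty$, gives
$$\mathbb E[\varphi Y_i]=-\mathbb E[v_i\,\partial_i\varphi].\tag{$*$}$$

Let $\mathcal F_t$ be generated by all the $g_i$ and the first $t$ layers, and set $e_0=0$. By $(*)$, $\mathbb E[Y_i\mid\mathcal F_{e_{i-1}}]=0$. For $t\ge e_i$, we have $\mathbb E[Y_i\mid\mathcal F_t]=D_i+v_i\,\partial_ih_t$. Finally,
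$$\frac1m\sum_i\mathbb EY_i^2\le8+\frac{2s^2I(p)}m=8+4A=:\kappa.$$

**Averages over intervals.** Let $J$ range over the internal nodes of the four-ary tree on the $m$ blocks. Write $|J|=4k$, and let $J_1,\dots,J_4$ be its quarters. The weights $\mu_J=|J|/m$ sum to $K$. Let $e$ be the last layer of $J_3$, and put
$$U_{J,t}=\frac1k\sum_{i\in J_2}\mathbb E[Y_i\mid\mathcal F_t],\qquad u_J=\|U_{J,e}\|_2.$$
For $j\ge i$, let $d_{ij}=\mathbb E[Y_i\mid\mathcal F_{e_j}]-\mathbb E[Y_i\mid\mathcal F_{e_{j-1}}]$ and $r=j-i+1$. Increments with different $j$ are orthogonal. For fixed $j$, apply Cauchy–Schwarz with $\sum_{r\le2k}r^{-1/2}\le3\sqrt k$. This gives
$$u_J^2\le\frac3k\sum_{i\in J_2}\ \sum_{j:\,1\le r\le2k}\sqrt{r/k}\ \mathbb Ed_{ij}^2.$$
For fixed $r$, the sum of $\sqrt{r/k}$ over powers of four $k\ge r/2$ is at most $2\sqrt2$. Hence $\sum_J\mu_Ju_J^2\le34\kappa$, and so
$$\sum_J\mu_Ju_J\le\sqrt{34\kappa K}.$$

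Put $\bar D_J=\frac1k\sum_{i\in J_2}D_i$. For uniform $i$, the number $N_i$ of nodes $J$ with $i\in J_2$ is binomial with parameters $(K,1/4)$. Its mean absolute deviation is at most $\sqrt{3K}/4$. Therefore
$$\sum_J\mu_J\,\mathbb E\bar D_J=\frac4m\sum_i\alpha_iN_i\ge K-4\sqrt K.$$

**Differences of maxima.** Let $M(J)=\max_{i\in J}M_i$ and $Z_J=M(J_3)-M(J_1)$. Then $M(J)\ge\frac14\sum_lM(J_l)+\frac14|Z_J|$. Iterating down the tree gives
$$\Delta\ge\frac14\sum_J\mu_J\,\mathbb E|Z_J|.\tag{7}$$

Fix $J$ and $\beta,\zeta>0$. Define $Z^\zeta$ like $Z_J$, with $\log(p_t+\zeta)$ in place of $h_t$. Let $\varphi$ be $Z^\zeta$ clipped to $[-\beta,\beta]$, and let $t^*$ maximize $h_t$ over the layers of $J_3$. For $i\in J_2$, the maximum over $J_1$ does not depend on block $i$. So, almost surely,
$$\partial_i\varphi=\chi\,\partial_ih_{t^*},\qquad\chi=\mathbf 1[|Z^\zeta|<\beta]\,\frac{p_{t^*}}{p_{t^*}+\zeta}\in[0,1].$$
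Average $(*)$ over $i\in J_2$ and apply Theorem 2:
$$\mathbb E[\chi\bar D_J]=\mathbb E[\varphi\,U_{J,e}]+\mathbb E[\chi\,U_{J,t^*}]\le(\beta+2)u_J.$$
The left side is at least $\mathbb E\bar D_J-2\mathbb E(1-\chi)$. As $\zeta\to0$, we have $\chi\to1$ on the event $|Z_J|<\beta$. Hence
$$2\Pr[|Z_J|\ge\beta]\ge\mathbb E\bar D_J-(\beta+2)u_J.$$
Substituting into (7),
$$\Delta\ge\frac\beta8\Big(K-4\sqrt K-(\beta+2)\sqrt{34\kappa K}\Big).$$
With $\beta=\frac12\sqrt{K/(34\kappa)}$, this is at least $\beta K/32$ for large $K$. ∎

Together the lemmas give an alternative over every $K$ levels. Either the oscillation gains order $K^{3/2}$, or smoothing reduces the Fisher information per coordinate by a constant factor.

**Theorem 5.** There are constants $C,K_0$ such that, for all integers $K\ge K_0$ and $j\ge1$, every density $p$ with $N=4^{Kj}$ layers satisfies
$$\Phi(p):=\log\frac{I(p)V(p)}N+CK^{-3/2}R(p)\ \ge\ j-1.$$

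*Proof.* Fix $A=4e^8$, take $c$ from Lemma 5, and set $C=1/c$. Enlarge $K_0$ so that $4^{K_0}\ge A$ and $CK_0^{-3/2}(A/2+2)\le1$.

We use induction on $j$. The case $j=1$ follows from (5). For $j\ge2$, take $m=4^K$ blocks, each with $N'=N/m\ge A$ layers. It suffices to construct a random $N'$-layer density whose expected value of $\Phi$ is at most $\Phi(p)-1$. Define $\tau$ and $\bar a$ as in Lemma 5, and put $\sigma=\mathbb E\int\bar a^2$.

If $\sigma<1/2$, use the random child itself. By (6), Jensen's inequality and Lemma 5,
$$\mathbb E\Phi(\rho)\le\Phi(p)-CK^{-3/2}\Delta\le\Phi(p)-1.$$

If $\sigma\ge1/2$, split the smoothed child as
$$\mathbb E_g\,\rho(\theta-\sqrt\tau g,\omega)=\bar a^2+\tilde a^2,$$
where $\tilde a$ is the standard deviation over $g$ of $\sqrt{\rho(\theta-\sqrt\tau g,\omega)}$. Gaussian integration by parts and Bessel's inequality give $\int|\nabla\bar a|^2\le1/\tau$. The function $\tilde a$ is the norm of an orthogonal projection in $L^2(g)$. Both operations are 1-Lipschitz, so $4\int|\nabla\tilde a|^2\le I(\rho)$.

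Choose one of $\bar a^2,\tilde a^2$ with probability equal to its integral, and normalize it to a density $\rho^*$. Apply Jensen's inequality separately to the two choices:
$$\mathbb E\log I(\rho^*)\le\sigma\log\frac4{\tau\sigma}+(1-\sigma)\log\frac{I(p)}{m(1-\sigma)}\le\log\frac{I(p)}m-4+\log2.$$
By (5), $\tau\le AV(p)/N'\le V(p)$. Thus $\mathbb EV(\rho^*)=V(p)+\tau\le2V(p)$. By Lemma 4 and (6), $\mathbb ER(\rho^*)\le R(p)+A/2+2$. Altogether,
$$\mathbb E\Phi(\rho^*)\le\Phi(p)-4+2\log2+1\le\Phi(p)-1.\qquad∎$$

#### 4.2.2 From protocols to densities

We now extract a layered density from an arbitrary protocol.

**Theorem 6.** There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $b\ge0$ and $0<\delta<1$. Suppose that a $(b,T)$-protocol on $\{0,1\}^n$ distinguishes $\mathrm{TV}(P,Q)\le\delta$ from $\mathrm{TV}(P,Q)=1$ with probability at least $2/3$. Then
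$$\log T\ge\frac{c\,\log^{3/2}n}{\sqrt{\log\big((b+\log n)/\delta\big)}}.$$

*Proof.* Put $\ell=\log((b+\log n)/\delta)$.

**Step 1: parameters.** First, $T\ge n/4$ for large $n$. Let $P$ and $Q$ be point masses that share a uniform prefix $x$ of length $n-1$, with last symbols either equal or different. For fixed randomness, the protocol is a decision tree of depth at most $2T$ with three possible answers per query. It must query $x$ with probability at least $1/3$, so $3^{2T}\ge2^{n-1}/3$.

This proves the theorem when $\ell>c_0\log n$, for any fixed $c_0>0$. We may therefore assume $\ell\le c_0\log n$, and also $\log T\le\log^2n$. Set
$$\xi=\frac1{16\,T\,2^{b/2}},\qquad H=\log\xi^{-2},\qquad m=\lceil H\rceil,$$
$$j=\lceil5\ell\rceil,\qquad K=\Big\lfloor\frac{\log_4n}{2j}\Big\rfloor,\qquad N=m\,4^{Kj}.$$
For small $c_0$ and large $n$, we have $K\ge K_0$, $K=\Omega(\log n/\ell)$, $H\le N<n$ and $\log(8000H/\delta^2)\le3\ell$. By prepending fixed symbols, we may run the protocol on models of length $N+1$.

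**Step 2: the hard models.** Define $\vartheta:\mathbb R/\mathbb Z\to[0,\pi/2]$ to be $0$ on $[-\frac18,\frac18]$, $\pi/2$ on $[\frac38,\frac58]$, and linear in between. It is $2\pi$-Lipschitz. Given $z_y\in\mathbb R/\mathbb Z$ for every binary string $y$ with $|y|<N$, let
$$P_z(1\mid y)=\sin^2\vartheta(z_y).$$
Draw $z$ uniformly. With independent standard Gaussians $g,g'$, set
$$z^A=z+\sqrt\tau g,\qquad z^B=z+\sqrt\tau g',\qquad\tau=\frac{\delta^2}{96\pi^2N}.$$
The noise at a node is independent of the parameters of its ancestors. Lemma 1 therefore gives $\mathbb E[1-\mathrm{BC}(P_{z^A},P_{z^B})]\le4\pi^2N\tau$. By Markov's inequality, $\mathrm{TV}(P_{z^A},P_{z^B})\le\delta$ with probability at least $11/12$.

Choose a uniformly random function $f:\{0,1\}^N\to\{0,1\}$. Alice's model draws $x\sim P_{z^A}$ and appends $f(x)$. Bob's draws $x\sim P_{z^B}$ and appends $f(x)$ in the *near* case, or $1-f(x)$ in the *far* case. In the far case the distance is one.

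A *collision* is a string $x\in\{0,1\}^N$ that has positive probability under both models and is queried by both parties. Until a collision occurs, each newly revealed last symbol is a fresh uniform bit in both cases. So in the near case, a collision occurs with probability at least $\frac23\cdot\frac{11}{12}-\frac13>\frac14$.

From now on we work in the near case. Let $r$ consist of $f$ and all of the protocol's randomness. Let $X$ be the lexicographically first collision, if there is one. Put
$$w_x(r,z)=\Pr_{g,g'}[X=x].$$
Then $\sum_xw_x\le1$ and $\mathbb E\sum_xw_x\ge1/4$.

**Step 3: communication bounds the Fisher information.** Fix $r$ and $z$. The input pairs that produce a given transcript $\Pi$ form a rectangle, so $z^A$ and $z^B$ remain independent given $\Pi$. Let $\alpha_x^\Pi$ and $\beta_x^\Pi$ be the conditional probabilities that Alice and Bob query $x$. Each sums over $x$ to at most $T$. By Cauchy–Schwarz,
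$$\sum_x\sqrt{w_x}\le\sum_\Pi\sqrt{\Pr[\Pi]}\,\sum_x\sqrt{\alpha_x^\Pi\beta_x^\Pi}\le2^{b/2}T.$$
Let $a_x=(\sqrt{w_x}-\xi)_+$. Since $a_x^2\ge w_x-2\xi\sqrt{w_x}$, we obtain $Z:=\mathbb E\sum_xa_x^2\ge1/8$.

Give $(r,z,x)$ the density $p=a_x^2/Z$ with respect to the laws of $r$ and $z$ and counting measure on $x$. Arrange the variables in layers as follows.

- Let $\theta_t$ be the representative of $z_{x_{<t}}-x_t/2$ in $[-\frac12,\frac12)$.
- Let $\omega_t$ consist of $x_t$ and all parameters in the subtree rooted at the sibling of $x_{\le t}$. Include $r$ in $\omega_1$.

This relabelling turns the reference measure into a product measure. The first $t$ layers specify exactly $r$, the prefix $x_{\le t}$, and the parameters outside the subtree rooted at that prefix.

If $|\theta_t|\ge7/16$, then $P_{z^A}(x)>0$ requires noise of size at least $1/16$ at the node $x_{<t}$. In that case
$$w_x\le2e^{-1/(512\tau)}\le e^{-N}\le\xi^2,$$
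so $p=0$. We may thus extend $p$ by zero to an $N$-layer density without creating a discontinuity.

An event $E$ of probability $w$ satisfies $|\mathbb E[g\mid E]|^2\le2\log(1/w)$ for a standard Gaussian $g$. This follows by applying Jensen's inequality to $e^{\langle v,g\rangle}$ with $v=\mathbb E[g\mid E]$. Since
$$\nabla_zw_x=\tau^{-1/2}\,\mathbb E\big[(g+g')\mathbf 1[X=x]\big],$$
we get $|\nabla\sqrt{w_x}|^2\le w_x\log(1/w_x)/\tau$. Only points with $w_x>\xi^2$ contribute to $\nabla a_x$. Hence
$$I(p)\le32H/\tau.\tag{8}$$

**Step 4: queries bound the oscillation.** Let $q_y(r,z)$ be the probability over $g,g'$ that either party queries $y$ or an extension of $y$. Before the first such query, no answer depends on the parameters in the subtree rooted at $y$. So $q_y$ does not depend on those parameters. Also $\sum_{|y|=t}q_y\le2T$.

Write $q_t=q_{x_{\le t}}$, which is a function of the first $t$ layers. On the support of $p$,
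$$1\ge q_1\ge\dots\ge q_N\ge w_x\ge e^{-H}.$$
The sum of $a_x^2$ over extensions $x$ of $y$ is at most $q_y$. Integrating out the later layers gives $p_t\le8q_t$. In the other direction,
$$\mathbb E_p[q_t/p_t]\le\mathbb E_{r,z}\sum_{|y|=t}q_y\le2T,$$
so $\mathbb E_p[\log q_t-h_t]\le\log(2T)$.

Split the layers into $m$ blocks. The total decrease of $\log q_t$ over all blocks is at most $H\le m$. A random child therefore satisfies
$$\mathbb ER(\rho)\le\log8+\log(2T)+H/m\le\log(44T).\tag{9}$$

**Step 5: conclusion.** Each child has $4^{Kj}$ layers and $V(\rho)\le1/4$. Average Theorem 5 over the children, using (6), (8), (9) and Jensen's inequality:
$$j-1\le\log\frac{8000H}{\delta^2}+CK^{-3/2}\log(44T).$$
The first term on the right is at most $3\ell$, and $j-1\ge4\ell$. Hence
$$\log(44T)\ge K^{3/2}\ell/C=\Omega\big(\log^{3/2}n/\sqrt\ell\big).\qquad∎$$

**Remark 3.** An embedding or hash computed separately from each model is a sketch. Theorem 6 therefore rules out polynomial-query embeddings of constant distortion into any metric space. By repetition, it also rules out polynomial-query locality-sensitive hashing, even with an inverse-polynomial gap between the collision probabilities at a fixed distance $\delta$ and at distance one.

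### 4.3 The trade-off

The upper and lower bounds now match for every communication budget.

**Theorem 7.** Fix $0<\varepsilon<1/2$. For $2\le|\Sigma|\le n$ and $0\le b\le n$, let $T^*$ be the least $T$ for which some $(b,T)$-protocol estimates $\mathrm{TV}(P,Q)$ to within $\varepsilon$, with probability at least $2/3$, for all $P,Q$. Then, as $n\to\infty$,
$$\log T^*=\Theta\left(\frac{\log^{3/2}n}{\sqrt{\log(b+\log n)}}\right).$$
For $b\ge\log^6n$, the same holds when there is no referee and Bob must answer.

*Proof.* The lower bound is Theorem 6 with $\delta=1/2-\varepsilon$. For $b<\log^6n$, the upper bound is Theorem 4.

For $b\ge\log^6n$, apply Theorem 3 with $L=C\sqrt{\log n/\log b}$, where $C\ge3$ is large enough that $G\le b^{1/3}$. The communication is $O_\varepsilon(b^{1/3}\log^3n)=O_\varepsilon(b^{5/6})$, which is at most $b$ for large $n$. The number of queries is $n^{O(L)}$. ∎

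**Remark 4.** For every sufficiently large constant $k$, the least communication compatible with $n^k$ queries is $n^{\Theta(1/k^2)}$.

## 5 Conclusion

We determined how many next-token queries are needed to compare two separately held autoregressive models under any communication budget, up to the constant in the exponent. Polynomially many queries can bring communication down to any fixed power of the sequence length, and no further. With no communication at all, the cost is superpolynomial but far below that of expanding the models as vectors.

The results concern worst-case models, exact next-token probabilities and fixed accuracy. We have not determined the constant in the exponent or the optimal dependence on the accuracy.
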